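# ON THE SAMPLE COMPLEXITY OF SATISFICING SEARCH WITH DEPENDENT EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orponen and Greiner asked how many trials are needed to learn a nearly optimal strategy for performing $n$ costly, independent experiments. The published general bounds rest on learning the outcome distribution, and are therefore at least linear in $n$. We drop independence and obtain a sublinear bound. Let the outcomes form a Markov random field on an *unknown* graph of degree at most $\Delta$, with conditional success probabilities in $[\gamma,1-\gamma]$. Assume that costs are additive, with total $C$, and that further experiments cannot undo a decision. We show that, for fixed $\Delta$ and $\gamma$,

$$O\!\left(\sqrt n\,\Big(\frac{\ln(n/\epsilon)}{\epsilon}\Big)^{4\Delta+3}\right)$$

complete trials suffice to find a strategy whose expected cost is within $\epsilon C$ of the optimum. The learner is not computationally efficient. The exponent $1/2$ is best possible: for every $\beta<1/2$ there are constants $\Delta,\gamma,\epsilon$ for which $n^\beta$ trials do not suffice. If the graph is known, the same assumptions allow learning from $O(1/\epsilon^2)$ trials, however large $n$ is.

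## INTRODUCTION

A workshop must decide, for each circuit board it receives, whether the board can be shipped. It has $n$ tests, each with a price, and it may choose each test after seeing the results of the earlier ones. The results are correlated, since tests may share a component or a supply line. Each test is directly tied to only a few others, but nobody knows which. How many boards must be tested exhaustively before the workshop can adopt a nearly cheapest procedure?

This is a *satisficing search problem* in the sense of Simon and Kadane [19]. Its sample complexity was first studied by Orponen and Greiner [15] (see also [8]), who assumed the tests to be independent. Write $C$ for the cost of performing every test. They proved that $O(n^2\epsilon^{-2}\ln n)$ trials bring the cost within $\epsilon C$ of the optimum with constant confidence. Guo, Huang, Tang and Zhang [9] reduced this to $O(n/\epsilon^2)$. Recent online versions of the problem [10, 11] keep the independence assumption.

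Dependent tests have been treated for particular stopping conditions [7, 12]. For arbitrary ones, the available method is to learn the joint distribution in total variation and optimize against the estimate. On graphs of bounded degree, arguments of the kind used in [4, 5] then give $O(n\epsilon^{-2}\ln(n/\epsilon))$ trials. This route cannot lead below $n$, because learning even a product distribution takes $\Omega(n)$ trials. A rougher model does not obviously help. Errors of order $n^{-1/2}$ in the parameters can already change the cost of a strategy by a constant fraction of $C$.

We show that a good strategy can nevertheless be learned long before the distribution can. Our results concern additive costs, decisions that further experiments cannot undo, dependency graphs of bounded degree, and conditional probabilities bounded away from 0 and 1. For any fixed accuracy:

* If the graph is unknown, $\sqrt n\,(\ln n)^{O(1)}$ trials suffice (Theorem 1). No decay of correlations and no minimum strength of the dependencies is assumed. This is a bound on trials, not on running time.
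* No exponent below $1/2$ works for all values of the degree, probability and accuracy constants, even for evaluating a monotone Boolean function (Theorem 2).
* If the graph is known, the number of trials need not depend on $n$ (Theorem 3).

Thus ignorance of the graph, which costs at most a logarithmic factor in learning the distribution, costs a polynomial factor in learning a strategy. Strong dependencies can be located with $O(\ln n)$ trials [3]. The difficulty comes from dependencies that are too weak to detect individually but matter jointly.

Our strategies begin by performing a small random fraction of the experiments. The main lemma shows that these outcomes, together with about $\sqrt n$ randomly chosen local parameters of the true model, can replace complete knowledge of the model. The learner finds suitable values for those few parameters by trying all possibilities on its trials.

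Several ingredients are borrowed. Cancelling interactions with auxiliary variables is in the spirit of Edwards and Sokal [6]. Choosing by pigeonhole how many random coordinates to condition on is the device of Montanari [14] and of Raghavendra and Tan [17]. The comparison of weak channels with erasure channels is that of Polyanskiy and Wu [16]. We combine these in an iteration that repeatedly halves the information a strategy needs about the model.

## BASIC NOTIONS: STRUCTURES, STRATEGIES AND DEPENDENCY GRAPHS

A *search structure* consists of:

* *experiments* $e_1,\dots,e_n$, whose outcomes form a vector $x\in\{0,1\}^n$;
* *costs* $c_1,\dots,c_n\ge0$, with sum $C$;
* a *result function* $R$, which labels each partial assignment of outcomes Success, Failure or Undecided.

We make two restrictions on the model of [15], and both are in force throughout. Costs are *additive*: a search pays the sum of the costs of the experiments it performs. The result function is *persistent*: complete assignments are decided, and every extension of a decided assignment has the same label. Evaluating an arbitrary Boolean function is an example, with an assignment decided once it determines the value. Precedence constraints and shared arc costs are not covered.

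A *strategy* $s$ is a decision tree that repeats no experiment on a path and whose leaves are decided. We also allow distributions over such trees. Let $c(s,x)$ be the expected cost of $s$ on outcome vector $x$. Put $c(s;P)=\mathbb E_{x\sim P}\,c(s,x)$ and $\mathrm{opt}(P)=\min_s c(s;P)$. Since $0\le c(s,x)\le C$, changing $P$ by $\tau$ in total variation changes either quantity by at most $\tau C$.

A strategy may first *preview* some experiments, then choose a strategy $s$ in the light of their outcomes, and follow $s$ from its root, reusing the outcomes it already has. Persistence makes this legal. By additivity, the cost is at most that of the preview plus $c(s,x)$.

Let $\mathcal M(\Delta,\gamma)$ be the class of positive distributions $P$ on $\{0,1\}^n$ that have a *dependency graph* of maximum degree at most $\Delta$, in the following sense. The probability that $x_i=1$, given all other outcomes, depends only on the outcomes at the neighbours of $i$, and lies in $[\gamma,1-\gamma]$. Under such a $P$, any assignment to $j$ coordinates has probability at least $\gamma^j$.

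Let $\omega_i^P(x)$ be the odds of outcome 1 at $i$, given outcomes $x_1,\dots,x_{i-1}$ before $i$ and outcomes 0 after $i$. A telescoping product gives Brook's factorization (see [1]):

$$P(x)=P(0,\dots,0)\prod_{i=1}^n\omega_i^P(x)^{x_i}.\tag{1}$$

A *trial* is an independent draw of the whole vector $x$ from $P$. A learner knows the structure, $\Delta$ and $\gamma$. We say that $N$ trials *suffice for accuracy $\epsilon$* if some learner turns $N$ trials into a strategy $\hat s$ with

$$\mathbb E\,c(\hat s;P)\le\mathrm{opt}(P)+\epsilon C\qquad\text{for every }P\in\mathcal M(\Delta,\gamma).$$

The excess cost is nonnegative, so this yields accuracy $3\epsilon$ with confidence $1-\delta$ in the usual way. Run the learner $O(\ln(1/\delta))$ times, and compare the results on $O(\epsilon^{-2}\ln(1/\delta))$ further trials.

Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are measured in nats. We use Pinsker's inequality $d_{\rm TV}^2\le\mathrm{KL}/2$ and the bound $\mathrm{KL}\le\chi^2$.

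## THE COMPLEXITY OF LEARNING WITH AN UNKNOWN GRAPH

**Theorem 1** *Fix $\Delta\ge0$ and $0<\gamma\le1/2$. For every structure with $n\ge2$ experiments, additive costs and a persistent result function, and every $0<\epsilon\le1/2$,*

$$N=O\!\left(\sqrt n\,\Big(\frac{\ln(n/\epsilon)}{\epsilon}\Big)^{4\Delta+3}\right)$$

*trials suffice for accuracy $\epsilon$ over $\mathcal M(\Delta,\gamma)$. The implied constant depends only on $\Delta$ and $\gamma$.*

**Proof.** Scale the costs so that $C=1$. It is enough to attain accuracy $7\epsilon$. Put $k=2\Delta+1$ and $\Lambda=\ln(n/\epsilon)$, and define

$$D=(n+1)^k\big(\lceil4n/\epsilon\rceil+1\big)^{2^k},\qquad r=\Big\lceil\log_2\frac{k^2n\ln D}{\epsilon^2}\Big\rceil,\qquad\rho=\frac{\epsilon}{2rk^2},$$

$$\xi=\frac1{2n^{1/4}},\qquad\eta=\xi\,(\rho/4)^k.$$

Both $\ln D$ and $r$ are $O(\Lambda)$.

A *correction* $\theta$ consists of $k^2$ *layers*. Each layer is a family of pairwise disjoint nonempty sets $A\subseteq\{1,\dots,n\}$ of size at most $k$. Each set in a layer carries a table $\varphi_A:\{0,1\}^A\to[1-\eta,1]$, whose entries are multiples of $1/\lceil4n/\epsilon\rceil$. Let $\Theta$ be the finite set of corrections. For a positive distribution $Q$, define

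$$Q_\theta(x)\ \propto\ \frac{Q(x)}{\prod_A\varphi_A(x_A)},$$

where the product runs over all sets in all layers.

A *slot* is a pair $(\ell,i)$ of a layer and an experiment. Its *content* is the set in layer $\ell$ that contains $i$, together with its table, or a blank if there is no such set. There are $k^2n$ slots, each with at most $D$ possible contents, and the contents determine $\theta$.

A *hint* for $\theta$ reveals the content of each slot independently with probability $n^{-1/2}$. The theorem follows from two lemmas.

**Lemma 1** *From $O(\sqrt n\,\Lambda\,(\Lambda/\epsilon)^{2k})$ trials one can obtain a positive distribution $Q$ such that, with probability at least $1-\epsilon$, some $\theta\in\Theta$ has $d_{\rm TV}(P,Q_\theta)\le\epsilon/2$.*

**Lemma 2** *For every positive $Q$, one can assign a strategy $s(z)$ to each $2r$-tuple $z$ of hints so that the following holds. For every $\theta\in\Theta$, if $Z$ consists of $2r$ independent hints for $\theta$, then*

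$$\mathbb E\,c(s(Z);Q_\theta)\le\mathrm{opt}(Q_\theta)+2\epsilon.$$

The learner first obtains $Q$ from Lemma 1. Its *candidates* are the strategies $s(z)$ for which $z$ has at most $h=\lceil4rk^2\sqrt n\,\rceil$ revealed entries. It returns the candidate of least average cost on a fresh set of trials.

There are at most $(2rk^2nD+1)^h=\exp(O(\sqrt n\Lambda^2))$ candidates. By Hoeffding's inequality, $O(\sqrt n\Lambda^2/\epsilon^2)$ fresh trials put the expected cost of the chosen candidate within $\epsilon$ of the best one.

Suppose Lemma 1 succeeds, with correction $\theta$. The tuple $Z$ has $2rk^2\sqrt n$ revealed entries on average, so $s(Z)$ is a candidate with probability at least $1/2$. Its excess cost under $Q_\theta$ is nonnegative and has mean at most $2\epsilon$. Hence some candidate has excess at most $4\epsilon$ under $Q_\theta$, and at most $5\epsilon$ under $P$. Selection adds $\epsilon$, and the possible failure of Lemma 1 adds another $\epsilon$. Both sets of trials are within the stated bound.

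**Proof of Lemma 1.** Let $\tau=\eta\gamma^k/8$. There are at most $(2n+1)^k$ events that fix at most $k$ coordinates. Take $\lceil(2\tau^2)^{-1}\ln(2(2n+1)^k/\epsilon)\rceil$ trials, which is within the stated bound. With probability at least $1-\epsilon$, all these events have empirical frequencies within $\tau$ of their probabilities under $P$. Assume this happens.

Choose any $Q\in\mathcal M(\Delta,\gamma)$ that also matches all these frequencies within $\tau$. One exists, namely $P$. (If none exists, the learner chooses $Q$ arbitrarily.) Each of the events has probability at least $\gamma^k$ under both distributions. So the logarithms of its two probabilities differ by at most $2\tau/\gamma^k=\eta/4$.

Let $A_i$ consist of $i$ and its neighbours in the graphs of $P$ and $Q$, so that $|A_i|\le k$. The odds $\omega_i^P(x)$ and $\omega_i^Q(x)$ are ratios of the probabilities of the same two assignments to $A_i$. Their logarithms therefore differ by at most $\eta/2$, and

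$$\varphi_i(x_{A_i})=e^{-\eta/2}\big(\omega_i^Q(x)/\omega_i^P(x)\big)^{x_i}$$

takes values in $[1-\eta,1]$. By (1), $P\propto Q/\prod_i\varphi_i$.

Each coordinate lies in at most $k$ of the sets $A_i$, so each set meets at most $k(k-1)$ others. Greedy colouring arranges the sets in $k^2$ layers.

Finally, round each table entry up to a multiple of $1/\lceil4n/\epsilon\rceil$. The entry stays in $[1-\eta,1]$ and grows by a factor of at most $1+\epsilon/2n$. The resulting $\theta$ satisfies $Q_\theta\ge e^{-\epsilon/2}P$ pointwise, and so $d_{\rm TV}(P,Q_\theta)\le\epsilon/2$.

**Proof of Lemma 2.** Consider the finite game in which one player chooses $\theta$, the other chooses a map from tuples of hints to deterministic strategies, and the payoff is the expected excess cost. By the minimax theorem, it suffices to prove the inequality on average over an arbitrary known prior on $\Theta$.

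So let $\theta$ be drawn from such a prior, and let $x\sim Q_\theta$ be the outcome vector of the search. A *packet* is a triple $B=(U,x_U,Z)$, where:

* $U=(U_1,\dots,U_{k^2})$ is a list of independent random sets, one per layer, each containing each experiment independently with probability $\rho$;
* $x_U$ gives the outcomes of all experiments in these sets;
* $Z$ is a hint for $\theta$.

Let $B_1,B_2,\dots$ be packets formed from the same pair $(\theta,x)$ with independent randomness, and write $Y_j=(B_1,\dots,B_j)$. A strategy that is given $2r$ hints can construct $Y_{2r}$ by a preview of expected cost at most $2rk^2\rho=\epsilon$.

Call a random element $J$ of $\Theta$ a *proxy at time $j$* if

(a) $(J,x)$ has the same distribution as $(\theta,x)$, and

(b) $J$ is a function of $\theta$, $Y_j$ and randomness independent of $\theta$, $x$ and all the packets.

The *leak* of such a proxy is $I(J;\theta,x\mid Y_j)$. By (a), following an optimal strategy for $Q_J$ costs exactly $\mathbb E\,\mathrm{opt}(Q_\theta)$. The leak measures how far $J$ is from being obtainable from the packets alone. We reduce it in two steps.

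**Lemma 2.1** *Let $J$ be a proxy at time $j$. From $\theta$, $B_{j+1}$ and fresh randomness one can generate a variable $W$ such that*

*(i) $J$ and $x$ are conditionally independent given $(Y_j,W)$;*

*(ii) $I(J;W\mid Y_j)\le I(J;B_{j+1}\mid Y_j)$.*

**Lemma 2.2** *If there is a proxy at time $j$ with leak $\lambda$, then there is a proxy at time $j+1$ or $j+2$ with leak at most $\lambda/2$.*

The variable $\theta$ itself is a proxy at time 0, with leak $H(\theta)\le k^2n\ln D$. Applying Lemma 2.2 $r$ times gives a proxy $J$, at some time $j\le2r$, with $I(J;x\mid Y_j)\le\epsilon^2$.

Our strategy constructs $Y_j$, draws $\hat J$ from the conditional distribution of $J$ given $Y_j$, and follows an optimal strategy for $Q_{\hat J}$. By Pinsker's inequality, $(\hat J,x)$ is within $\epsilon$ of $(J,x)$ in total variation. Including the preview, the expected cost is at most $\mathbb E\,\mathrm{opt}(Q_\theta)+2\epsilon$, as required.

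**Proof of Lemma 2.1.** Write $Y=Y_j$ and $B_{j+1}=(U,x_U,Z)$. We shall select sets $V_\ell\subseteq U_\ell$ so that the selection bias exactly cancels the correction.

For $T\subseteq A$ put $\pi_A(T)=(\rho/2)^{|T|}(1-\rho/2)^{|A|-|T|}$. Independently in each layer $\ell$, start with a uniformly random subset $V_\ell$ of $U_\ell$. Then treat each set $A$ of that layer independently as follows. If $A\subseteq U_\ell$ and $T=V_\ell\cap A$ differs from $A$, add all of $A$ to $V_\ell$ with probability

$$\big(1-\varphi_A(x_A)\big)\,\pi_A(T)\,(2/\rho)^{|A|}\ \le\ \eta\,(2/\rho)^k=2^{-k}\xi.\tag{2}$$

This uses only outcomes in $x_U$. Let $V=(V_1,\dots,V_{k^2})$, and let $W=(V,x_V)$, where $x_V$ gives the outcomes on $\bigcup_\ell V_\ell$. Note that $W$ does not include $U$.

To prove (i), fix $\theta$ and $x$ and average over $U$. For a set $A$ of layer $\ell$ and $T\subsetneq A$, the initial choice gives $V_\ell\cap A=T$ with probability $\pi_A(T)$. It gives this together with $A\subseteq U_\ell$ with probability $(\rho/2)^{|A|}$. After the additions, therefore,

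$$\Pr[V_\ell\cap A=T\mid\theta,x]=\pi_A(T)-\big(1-\varphi_A(x_A)\big)\pi_A(T)=\varphi_A(x_A)\,\pi_A(T).\tag{3}$$

The remaining probability, that $A\subseteq V_\ell$, depends on $x$ only through $x_A$. Different sets behave independently, because the layers are independent and the sets within a layer are disjoint. Blank slots do not involve $x$.

Now compute the distribution of $x$ given $(\theta,J,Y,W)$ by Bayes' rule. By (b), the distribution of $x$ given $(\theta,J,Y)$ is $Q_\theta$ conditioned on the outcomes recorded in $Y$. Multiply this by the likelihood of $W$. For a set $A\not\subseteq V_\ell$, the factor (3) cancels the factor $1/\varphi_A(x_A)$ in $Q_\theta$. For a set $A\subseteq V_\ell$, both factors are constant, since $W$ records $x_A$.

What remains is $Q$ conditioned on the outcomes recorded in $Y$ and $W$. This depends on neither $\theta$ nor $J$, which proves (i).

To prove (ii), we first record a contraction inequality. Let $X,X'$ be random variables, and let $b$ be a bit with $\Pr[b=1\mid X,X']=\frac12+g(X')$, where $|g|\le\xi/2\le1/4$. Write $d(X)$ for the total variation distance between the distribution of $X'$ given $X$ and the unconditional distribution of $X'$. The $\chi^2$ bound and Pinsker's inequality give

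$$I(X;b)\le\tfrac{16}3\,\mathbb E\big(\mathbb E[g\mid X]-\mathbb Eg\big)^2\le\tfrac{16}3\,\xi^2\,\mathbb E\,d(X)^2\le\tfrac83\,\xi^2I(X;X')\le n^{-1/2}I(X;X').\tag{4}$$

Put $G=(Y,U,x_U)$, and list the slots in a fixed order. For slot $a=(\ell,i)$, let $\theta_a$ be its content, $Z_a$ the corresponding entry of $Z$, and $b_a$ the indicator that $i\in V_\ell$. Consider the probability that $b_a=1$ given $\theta,J,G,Z$ and the earlier bits $b_{<a}$. There are three cases.

* If $i\notin U_\ell$, the probability is 0.
* If $i\in U_\ell$, but $i$ lies in no set of layer $\ell$ that is contained in $U_\ell$, it is $1/2$.
* Otherwise $i\in A\subseteq U_\ell$ for a set $A$ of layer $\ell$. By (2), every value of $V_\ell\cap A$ has probability between $(1-\xi)2^{-|A|}$ and $(1+\xi)2^{-|A|}$. So the probability in question is within $\xi/2$ of $1/2$.

In every case the probability is determined by $\theta_a$, $G$ and $b_{<a}$. Conditionally on $(G,b_{<a},Z_{>a})$, either $b_a$ is constant or (4) applies with $X=J$ and $X'=\theta_a$. Thus

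$$I(J;b_a\mid G,b_{<a},Z_{>a})\le n^{-1/2}I(J;\theta_a\mid G,b_{<a},Z_{>a})=I(J;Z_a\mid G,b_{<a},Z_{>a}).$$

By the chain rule,

$$I(J;b_{\le a},Z_{>a}\mid G)\le I(J;b_{<a},Z_{\ge a}\mid G).$$

Chaining these inequalities over all slots gives $I(J;V\mid G)\le I(J;Z\mid G)$. Since $W$ is a function of $(U,x_U,V)$,

$$I(J;W\mid Y)\le I(J;U,x_U\mid Y)+I(J;V\mid G)\le I(J;U,x_U,Z\mid Y),$$

which is (ii).

**Proof of Lemma 2.2.** Let $J$ be the given proxy. Later packets are generated from $(\theta,x)$ with fresh randomness, so

$$I(J;B_{j+1}\mid Y_j)+I(J;B_{j+2}\mid Y_{j+1})\le I(J;\theta,x\mid Y_j)=\lambda.$$

Choose $j'\in\{j,j+1\}$ with $I(J;B_{j'+1}\mid Y_{j'})\le\lambda/2$. Write $Y=Y_{j'}$ and $B=B_{j'+1}$. As $J$ is also a proxy at time $j'$, Lemma 2.1 supplies a variable $W$. Using fresh randomness, draw $J'$ from the conditional distribution of $J$ given $(Y,W)$.

By Lemma 2.1(i), the tuples $(J',Y,W,x)$ and $(J,Y,W,x)$ have the same distribution, so $J'$ satisfies (a). It satisfies (b) at time $j'+1$ by construction. Its leak is

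$$I(J';\theta,x\mid Y,B)\le I(J';\theta,x,B\mid Y)\le I(J';W\mid Y)=I(J;W\mid Y)\le\lambda/2.$$

The second inequality is data processing, and the last follows from Lemma 2.1(ii). With this, the proof of Theorem 1 is complete. □

## THE EXPONENT ONE HALF CANNOT BE LOWERED

**Theorem 2** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $\beta<1/2$ there are $\Delta$ and $\gamma>0$ such that, for infinitely many $n$, some structure with $n$ experiments needs more than $n^\beta$ trials for accuracy $\epsilon_0$ over $\mathcal M(\Delta,\gamma)$. The structure evaluates a monotone Boolean function under additive costs, some of which are zero.*

(Informally, free experiments can predict where the search will succeed. The prediction is a vote with nearly $\sqrt n$ unknown signs, and each trial reveals only $O(1)$ bits about them.)

**Proof.** In this section outcomes are written $\pm1$. Put $t=20$ and $\kappa=1/t$. Let $p_0$ be the probability that a standard normal variable exceeds $4t^2$, and fix an integer $K$ with $(1-p_0/2)^K\le0.01$. Fix an integer $d\ge1$ with $d/(2d+1)>\beta$.

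Let $w$ tend to infinity through the even integers, and put

$$L=w^d,\qquad m=L^2,\qquad\eta=\kappa/\sqrt L.$$

There are three kinds of experiments:

* $L$ *magnets*, each consisting of $Lw$ experiments of cost 0;
* $K$ *blocks*, each consisting of $m$ experiments of cost 1, with outcomes $x_{b,i}$ for $b\le K$ and $i\le m$;
* $K$ *coins*, each of cost $2m$.

Thus $C=3Km$ and $n=(1+o(1))w^{2d+1}$, so $n^\beta=o(L)$. The function to be evaluated is true if some coin shows $+1$, or if some block has $\sum_ix_{b,i}\ge t\sqrt m$.

The coins are fair and independent of everything else.

The magnets are independent Ising models on a cubic graph with $Lw$ vertices and edge expansion at least an absolute constant $h_0>0$. Such graphs exist for all large even sizes [2]. A configuration has weight $\exp(-(4/h_0)\cdot\#\{\text{disagreeing edges}\})$. Let $u$ denote all the magnet outcomes, and let $\bar u_j$ be the average outcome in magnet $j$.

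If $|\bar u_j|<1/2$, then at least $h_0Lw/4$ edges disagree. This event therefore has probability at most $(2/e)^{Lw}$. So with probability $1-o(1)$, all magnets have $|\bar u_j|\ge1/2$.

For $i\le m$, let $u_{j,i}$ be the outcome of experiment number $\lceil i/w^{d-1}\rceil$ of magnet $j$. Then $\sum_iu_{j,i}=m\bar u_j$. For fixed $i$, the variables $u_{1,i},\dots,u_{L,i}$ are independent fair signs.

The unknown parameter is $\theta=(\sigma,a)$. It consists of signs $\sigma_{b,j}$, for $b\le K$ and $j\le L$, and *attachments* $a(b,i)\in\{1,\dots,L\}$. We choose all of these independently and uniformly. Under $P_\theta$, the block outcomes are independent given $u$, with

$$\mathbb E[x_{b,i}\mid u]=\eta\,\sigma_{b,j}\,u_{j,i},\qquad j=a(b,i).$$

Each magnet experiment can be chosen by $Kw^{d-1}$ block experiments, each with probability $1/L$. It receives $2d+2$ or more attachments with probability at most $(K/w)^{2d+2}$. By a union bound, with probability $1-o(1)$ the dependency graph has degree at most $\Delta=2d+4$. Every edge changes conditional odds by a bounded factor, so in that case $P_\theta\in\mathcal M(\Delta,\gamma)$ for a constant $\gamma=\gamma(d)>0$.

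If we fix $\sigma$ and average over the attachments, the block outcomes remain independent given $u$, with means

$$\mu_{b,i}=\frac\eta L\sum_j\sigma_{b,j}u_{j,i}.$$

Call this distribution $P_\sigma$, and let $\bar P=\mathbb E\,P_\sigma=\mathbb E\,P_\theta$. We need three facts about the construction.

**Lemma 3** *Let $\mathcal D$ consist of $N=o(L)$ trials from $P_\theta$, and let $X$ be one more. Then $(\mathcal D,X)$ is within $o(1)$, in total variation, of a pair in which $X$ is drawn from $\bar P$ independently of $\mathcal D$.*

**Lemma 4** *For large $w$, $\mathrm{opt}(\bar P)\ge1.8\,m$.*

**Lemma 5** *For large $w$, $\mathbb E\,\mathrm{opt}(P_\theta)\le1.1\,m$.*

By these lemmas, any learner using at most $n^\beta$ trials has excess cost at least $0.7m-o(m)$ on average over $\theta$. The parameters with $P_\theta\notin\mathcal M(\Delta,\gamma)$ contribute only $o(C)=o(m)$. So for large $w$, some $P_\theta\in\mathcal M(\Delta,\gamma)$ forces an excess above $m/2$. The theorem follows with $\epsilon_0=1/(6K)$.

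**Proof of Lemma 3.** We remove the dependence of $X$ on $\mathcal D$ first through the attachments and then through the signs. We use the fact that two $\pm1$ variables with means $y,y'\in[-\eta,\eta]$ have divergence at most $2(y-y')^2$.

Fix $\sigma$, the magnet outcomes $u^1,\dots,u^N$ in $\mathcal D$, and one block experiment $(b,i)$. If its attachment is $j$, its $N$ outcomes $y_1,\dots,y_N$ have density

$$f_j(y)=\prod_{l=1}^N\big(1+\eta\,\sigma_{b,j}u^l_{j,i}\,y_l\big)$$

with respect to uniform signs. Write $\mathbb E_0$ for expectation under uniform signs, and put $\bar f=L^{-1}\sum_jf_j$.

The posterior probability of attachment $j$ is $\lambda_j=f_j/(L\bar f)$. Since $1/\bar f\le L^{-1}\sum_j1/f_j$,

$$L\,\mathbb E\sum_j\lambda_j^2=\frac1L\sum_j\mathbb E_0\frac{f_j^2}{\bar f}\le\max_{j,j'}\mathbb E_0\frac{f_j^2}{f_{j'}}\le\Big(\frac{1+3\eta^2}{1-\eta^2}\Big)^N=1+o(1).$$

Hence $\mathbb E\sum_j(\lambda_j-1/L)^2=o(1/L)$.

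Given $\sigma$, $\mathcal D$ and the magnet outcomes $u$ of $X$, the block outcomes of $X$ are independent. The one at $(b,i)$ has mean $\eta\sum_j\lambda_j\sigma_{b,j}u_{j,i}$. Averaged over $u$, the squared difference between this mean and $\mu_{b,i}$ is $\eta^2\sum_j(\lambda_j-1/L)^2$. So the expected divergence from $P_\sigma$ of the distribution of $X$ given $(\sigma,\mathcal D)$ is at most

$$2Km\eta^2\cdot o(1/L)=o(1).$$

We may therefore suppose that, given $(\sigma,\mathcal D)$, the trial $X$ is drawn from $P_\sigma$.

Next, we have

$$\mathbb E_0\bar f^{\,2}=\frac1{L^2}\sum_{j,j'}\prod_{l=1}^N\big(1+\eta^2\sigma_{b,j}\sigma_{b,j'}u^l_{j,i}u^l_{j',i}\big).$$

Averaged over the magnet outcomes, each product with $j\ne j'$ equals 1. The magnets and coins are independent of $\sigma$. So $I(\sigma;\mathcal D)$ is at most the expected divergence of the block outcomes from uniform signs, given $\sigma$ and the magnets. Summing the $\chi^2$ bounds over the block experiments gives

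$$I(\sigma;\mathcal D)\le Km\,\frac{(1+\eta^2)^N-1}L=O(N)=o(L).$$

Marton's inequality [13] states that a distribution $\nu$ on $M$ coordinates can be coupled with any product distribution $\nu_0$ at expected Hamming distance at most $\sqrt{M\,\mathrm{KL}(\nu\|\nu_0)/2}$. Apply it to the distribution of $\sigma$ given $\mathcal D$. We obtain a uniform sign array $\sigma'$, independent of $\mathcal D$, whose Hamming distance $d_H$ from $\sigma$ satisfies

$$\mathbb E\,d_H\le\sqrt{KL\,I(\sigma;\mathcal D)/2}=o(L).$$

Comparing means and averaging over $u$ once more,

$$\mathrm{KL}(P_\sigma\|P_{\sigma'})\le2m(\eta/L)^2\cdot4d_H=8\kappa^2d_H/L.$$

This has expectation $o(1)$. So $X$ may instead be drawn from $P_{\sigma'}$, which makes it a draw from $\bar P$ independent of $\mathcal D$.

**Proof of Lemma 4.** Give a deterministic strategy all of $u$ at the outset, and fix $u$. At any moment, let $O_b$ be the set of experiments performed so far in block $b$, and put

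$$S_b=\sum_{i\in O_b}x_{b,i},\qquad T_{b,j}=\sum_{i\in O_b}u_{j,i}x_{b,i},\qquad\Psi=\sum_b\Big(S_b^2+\frac1L\sum_jT_{b,j}^2\Big).$$

Stop the run as soon as the strategy ends, performs a coin, has performed $2m$ block experiments, or reaches $\Psi\ge t^2m$. Let $\mathcal E$ be the event that $\Psi\ge t^2m$ at the stop. One experiment changes $\sqrt\Psi$ by at most $\sqrt2$, so $\Psi\le4t^2m$ at the stop.

If the block outcomes were uniform signs, each block experiment would increase $\Psi$ by 2 in expectation. The stopped value would have mean at most $4m$, and $\mathcal E$ would have probability at most $4/t^2$.

The likelihood ratio of a stopped run under $\bar P$, relative to uniform signs, is

$$\mathbb E_\sigma\prod_b\prod_{i\in O_b}(1+\mu_{b,i}x_{b,i})\le\mathbb E_\sigma\exp\Big(\frac\eta L\sum_{b,j}\sigma_{b,j}T_{b,j}\Big)\le\exp\Big(\frac{\kappa^2\Psi}{2m}\Big)\le e^2.$$

Thus $\bar P(\mathcal E)\le4e^2/t^2<0.1$.

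A strategy can finish without performing a coin only by proving that some block reaches its threshold. This requires $S_b\ge t\sqrt m$, and hence $\Psi\ge t^2m$. Outside $\mathcal E$, therefore, the strategy pays at least $2m$. Its expected cost is at least $1.8m$.

**Proof of Lemma 5.** Knowing $\sigma$, perform all the magnet experiments, and then the whole block $b$ that maximizes

$$F_b=L^{-1/2}\sum_j\sigma_{b,j}\bar u_j.$$

If this block falls short of its threshold, try the coins one at a time. If they all fail, perform the remaining experiments.

Fix any $u$ for which all $|\bar u_j|\ge1/2$. The $F_b$ are then independent, each with variance at least $1/4$ and summands bounded by $L^{-1/2}$. By the Berry–Esseen theorem, each exceeds $2t^2$ with probability at least $p_0/2$ for large $w$. So the chosen block has $F_b\ge2t^2$ with probability at least $0.99-o(1)$.

In that case $\sum_i\mu_{b,i}=\kappa\sqrt m\,F_b\ge2t\sqrt m$. Under $P_\sigma$, given $u$, the block sum has variance at most $m$. By Chebyshev's inequality it falls short with probability at most $1/t^2$. The overall probability of needing the coins is thus at most $0.02$.

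The coins cost at most $4m$ in expectation, and the remaining blocks cost at most $2^{-K}Km\le m$. The total is at most $m+0.02\cdot5m=1.1m$. This establishes Lemma 5 and Theorem 2. □

## THE COMPLEXITY OF LEARNING WITH A KNOWN GRAPH

We now show that the growth with $n$ in Theorem 2 is caused entirely by the unknown graph.

**Theorem 3** *Consider a structure with additive costs and a persistent result function. Let $P\in\mathcal M(\Delta,\gamma)$, and suppose the learner is given a dependency graph for $P$ of degree at most $\Delta$. Then*

$$N\ge16\,(\Delta+1)^3\,4^\Delta\,\gamma^{-\Delta-1}\,\epsilon^{-2}$$

*trials suffice for accuracy $\epsilon$.*

**Proof.** We construct a random model that is exactly the conditional distribution of the outcome vector, given the model itself.

A *feature* is a pair $f=(i,a)$, where $a$ assigns outcomes to those neighbours of $i$ that precede $i$. Let $b_f(x)$ be the indicator that $x_i=1$ and $x$ agrees with $a$. The *context* of $f$ is the assignment that equals $a$ on the earlier neighbours of $i$ and 0 on the later ones. Let $p_f$ be the probability of outcome 1 at $i$ in this context. Then (1) reads

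$$P(x)\ \propto\ \prod_fp_f^{\,b_f(x)}(1-p_f)^{1-b_f(x)}.\tag{5}$$

Colour the graph with $\Delta+1$ colours, and give each colour its own batch of $N'=\lfloor N/(\Delta+1)\rfloor$ trials. For $f=(i,a)$, look at the batch for the colour of $i$. Let $m_f$ be the number of its trials that show the context of $f$, and let $K_f$ be the number of those with outcome 1 at $i$.

Let $\mathcal O$ record, in each batch, the outcomes at all experiments of the other colours. Experiments of one colour are conditionally independent given the rest. Hence, given $\mathcal O$, the numbers $m_f$ are fixed and the $K_f\sim\mathrm{Bin}(m_f,p_f)$ are independent.

In a search with outcome vector $x$, the strategy draws, independently for each feature,

$$v_f\sim\mathrm{Beta}\big(K_f+2b_f(x),\ m_f-K_f+2-2b_f(x)\big).\tag{6}$$

Here $\mathrm{Beta}(0,\cdot)$ and $\mathrm{Beta}(\cdot,0)$ are the point masses at 0 and at 1. This is Rubin's Bayesian bootstrap [18], with the current outcome counted twice.

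To make the draw cheaply, the strategy samples a maximal coupling of the two distributions in (6), one for each value of $b_f(x)$. If the two samples agree, nothing needs to be observed. Otherwise it previews the at most $\Delta+1$ experiments that determine $b_f(x)$.

Let $P_v$ be the distribution (5) with every $p_f$ replaced by $v_f$. After the preview, the strategy follows an optimal strategy for $P_v$.

**Lemma 6** *Over the randomness of the trials, of $x$ and of the draws, the conditional distribution of $x$ given $v$ is $P_v$.*

**Lemma 7** *The expected cost of the preview is at most $\epsilon C$.*

Let $s^*$ be optimal for $P$. By Lemma 6, the expected cost after the preview is at most

$$\mathbb E\,\mathrm{opt}(P_v)\le\mathbb E\,c(s^*;P_v)=c(s^*;P).$$

Together with Lemma 7, this gives the theorem.

**Proof of Lemma 6.** Condition on $\mathcal O$, fix a feature, and drop its subscript. Let $T\sim\mathrm{Bin}(m+1,p)$, and let $g$ be the distribution of a draw from $\mathrm{Beta}(T,m+1-T)$. For $1\le j\le m+1$ we have

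$$v\cdot\mathrm{Beta}(j,m+1-j)(dv)=\frac j{m+1}\,\mathrm{Beta}(j+1,m+1-j)(dv)$$

and

$$\frac j{m+1}\Pr[T=j]=p\,\Pr[K=j-1].$$

Summing over $j$ shows that, when $b=1$, the draw (6) has distribution $(v/p)\,g(dv)$. Symmetrically, when $b=0$ it has distribution $((1-v)/(1-p))\,g(dv)$.

The draws are independent given $\mathcal O$ and $x$. As a function of $x$, their joint likelihood is therefore proportional to

$$\prod_f\Big(\frac{v_f}{p_f}\Big)^{b_f(x)}\Big(\frac{1-v_f}{1-p_f}\Big)^{1-b_f(x)}.$$

Multiplying by (5) cancels every $p_f$ and leaves $P_v$, whatever the value of $\mathcal O$. In particular, $P_v$ is almost surely well defined.

**Proof of Lemma 7.** The two distributions in (6) are those of the $K$th and $(K+2)$th order statistics of $m+1$ uniform points in $[0,1]$. Here the 0th is taken to be 0 and the $(m+2)$th to be 1. Their likelihood ratio is monotone, so their total variation distance is the largest gap between their distribution functions:

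$$\sup_y\ \Pr\big[\mathrm{Bin}(m+1,y)\in\{K,K+1\}\big].$$

By Stirling's formula, $\Pr[\mathrm{Bin}(M,y)=j]\le(\pi\min(j,M-j))^{-1/2}$ for $0<j<M$. The distance is thus at most

$$\frac2{\sqrt{K+1}}+\frac2{\sqrt{m-K+1}}.$$

This bound is trivial when $K\in\{0,m\}$.

Without conditioning on $\mathcal O$, each of $K$ and $m-K$ is binomial with $N'$ trials and success probability at least $\gamma^{\Delta+1}$. Moreover,

$$\mathbb E\,\frac1{\mathrm{Bin}(N',y)+1}\le\frac1{(N'+1)y}.$$

By Jensen's inequality, each feature causes a preview with probability at most

$$4\sqrt{\frac{\Delta+1}{N\gamma^{\Delta+1}}}\ \le\ \frac{\epsilon}{(\Delta+1)2^\Delta}.$$

An experiment takes part in at most $(\Delta+1)2^\Delta$ features, so it is previewed with probability at most $\epsilon$. This proves Lemma 7 and Theorem 3. □

## CONCLUSION

We have studied satisficing search with additive costs and persistent decisions, when the outcomes form a Markov random field of bounded degree with conditional probabilities bounded away from 0 and 1. At fixed additive accuracy $\epsilon C$, a good strategy can be learned from $n^{1/2+o(1)}$ trials without knowing the dependency graph. No smaller exponent works for all values of the constants. With the graph in hand, a constant number of trials is enough. In both cases the trials are far too few to learn the distribution itself.

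Three questions remain open. The learner of Theorem 3 needs only one call per search to a planner for the model $P_v$, whereas that of Theorem 1 searches exhaustively; we do not know whether a sublinear bound for unknown graphs can be attained with polynomially many planner calls. We have not determined the best dependence on $\epsilon$ in Theorem 1, or the exact exponent of $n$ for a given degree. Finally, precedence constraints and shared costs can make a sparse preview expensive, and it is unclear how much of the saving survives them.

## References

[1] J. Besag: Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B 36* (1974), 192–236.

[2] B. Bollobás: The isoperimetric number of random regular graphs. *European J. Combin. 9* (1988), 241–244.

[3] G. Bresler, E. Mossel and A. Sly: Reconstruction of Markov random fields from samples: Some observations and algorithms. *SIAM J. Comput. 42* (2013), 563–578.

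[4] J. Brustle, Y. Cai and C. Daskalakis: Multi-item mechanisms without item-independence: Learnability via robustness. *Proc. ACM EC* (2020).

[5] L. Devroye, A. Mehrabian and T. Reddad: The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Statist. 14* (2020), 2338–2361.

[6] R. G. Edwards and A. D. Sokal: Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D 38* (1988), 2009–2012.

[7] R. Ghuge, J. Moondra and M. Singh: Stochastic function certification with correlations. arXiv:2604.02611 (2026).

[8] R. Greiner and P. Orponen: Probably approximately optimal satisficing strategies. *Artif. Intell. 82* (1996), 21–44.

[9] C. Guo, Z. Huang, Z. G. Tang and X. Zhang: Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *Proc. COLT* (2021).

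[10] A. Gupta, V. Nagarajan, R. Tan and Z. Zhuo: Semi-bandit learning for $k$-of-$n$ sequential testing. arXiv:2612.22510 (2026).

[11] T. Harada, Y. Kawase and H. Sumita: Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739 (2026).

[12] H. Kaplan, E. Kushilevitz and Y. Mansour: Learning with attribute costs. *Proc. STOC* (2005).

[13] K. Marton: A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory 32* (1986), 445–446.

[14] A. Montanari: Estimating random variables from random sparse observations. *European Trans. Telecommun. 19* (2008), 385–403.

[15] P. Orponen and R. Greiner: On the sample complexity of finding good search strategies. *Proc. COLT* (1990).

[16] Y. Polyanskiy and Y. Wu: Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer (2017), 211–249.

[17] P. Raghavendra and N. Tan: Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA* (2012).

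[18] D. B. Rubin: The Bayesian bootstrap. *Ann. Statist. 9* (1981), 130–134.

[19] H. A. Simon and J. B. Kadane: Optimal problem-solving search: All-or-none solutions. *Artif. Intell. 6* (1975), 235–247.
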